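# A sharp partial order theorem for error rates and multi-class ROC surfaces

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Partial order; classification comparison; Bayes error rate; ROC surface; cyclic monotonicity; outlier.

*MSC 2010:* Primary 62C05; secondary 62H30.

**Abstract:** Chang (2020) showed that ranking the classes more consistently with the Bayes rule cannot increase the error rate, and proved a parallel result for two-class receiver operating characteristic (ROC) curves. We prove one inequality that contains both theorems, covers ROC surfaces for any number of classes, and needs no consistency assumption. The volume of ROC space on which one family of classifiers falls behind another is at most the probability that a random sample violates an explicit partial order relation. The constant one is best possible. For positive densities and scores without ties, the relation is also necessary for a comparison to persist under selection of cases and shortlisting of labels. As an application, removing outliers from the training data can damage the ROC surface only to second order in the outlier weights, with an asymptotically sharp constant for two classes.

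## 1. INTRODUCTION

Error rates and ROC curves can seldom be computed in closed form, so theoretical comparisons of classifiers rest on structural arguments. The usual benchmark is the optimal rule. With two classes, the area between an ROC curve and the optimal curve is a weighted probability of misranking a pair (Clémençon, Lugosi, & Vayatis, 2008; Clémençon & Vayatis, 2009). With more classes, the volume under the ROC surface has been studied extensively (e.g., Scurfield, 1996; He & Frey, 2008; Wu & Chiang, 2013; Feng et al., 2026).

Comparing two rules of which neither is optimal is harder, because their curves may cross. The difference of their areas is controlled by a Kendall distance (Clémençon, Depecker, & Vayatis, 2013), and its dependence on the population mix is examined by Movahhedrad, Hasani Balyani, & Mousavi Davoudi (2026). In a difference of areas, however, gains at some operating points cancel losses at others.

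The closest work is Chang (2020), which excludes losses altogether. Its Theorem 1 states that $\bar H$ has no larger error rate than $H$ if, at every $x$, it correctly ranks each pair of classes that $H$ ranks correctly. Its Theorem 3 gives ROC dominance for two classes from a similar condition on pairs of observations. Both conditions are shown only to be sufficient, and neither theorem says anything once the condition is violated. ROC dominance for three or more classes is not treated, and Example 2 below shows that it cannot be obtained by checking the classes two at a time.

This paper addresses all three limitations. We divide the classes into $k$ groups, each with its own adjustable threshold, and draw one observation from each group. A *violation* occurs when the oracle and the first rule favour the true labels over a cyclic relabeling, while the second rule does not. Theorem 1 states that

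$$\text{volume of ROC space lost by the second rule}\ \le\ \text{probability of a violation}.$$

Chang's two theorems are the cases of one group and of two single-class groups, with right side zero. We know of no earlier bound of this kind for two arbitrary multi-class families.

Section 2 gives the relation, the inequality and its sharpness. Section 3 gives the converse. Section 4 treats outliers and perturbations toward the Bayes rule, and Section 5 lists open questions. The proofs, with the sources of the techniques they use, are in the Appendix.

## 2. A PARTIAL ORDER RELATION ON RATE FUNCTIONS

Let $Y\in\{1,\dots,m\}$, $m\ge2$, have prior probabilities $p(i)>0$. Let $X\in\mathcal X\subset\mathbf R^d$ have density $f(x|i)$ given $Y=i$, and put $h_i^o(x)=p(i)f(x|i)$. Fix a partition $G_1,\dots,G_k$ of the classes, and let $\gamma(i)$ be the index of the group containing $i$. We describe a classifier $H$ by the vector $T(H)$ with coordinates

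$$T_a(H)=P(H(X)=Y\mid Y\in G_a),\qquad\text{so that}\quad \mathrm{Err}(H)=1-\sum_{a=1}^kP(Y\in G_a)T_a(H).$$

For $k=1$ this is the accuracy, and for $k=m$ it lists the $m$ correct classification rates. Inequalities between vectors are coordinatewise, with $<$ strict in every coordinate. Lebesgue measure is written $|\cdot|$.

Given measurable real-valued *rate functions* $h=(h_1,\dots,h_m)$, let $\mathcal F(h)$ be the family of measurable classifiers satisfying

$$H(x)\in\arg\max_i\{h_i(x)+t_{\gamma(i)}\}\quad\text{for all }x,$$

for some offset $t\in\mathbf R^k$. Ties may be broken in any way. Offsets are a standard way to generate an ROC surface (e.g., Berta, Bach, & Jordan, 2023), and multiplicative class weights are covered by taking logarithms. We call $h$ *tie-free* if every level set of $h_i-h_j$ is null for all $i\ne j$.

The *ROC region* $R(h)$ is the closure of $\{z:0\le z\le T(H)\text{ for some }H\in\mathcal F(h)\}$. The *loss region* in passing from $h$ to $\bar h$ is the open set

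$$\Lambda(\bar h,h)=\{z:\ T(\bar H)<z<T(H)\text{ for some }\bar H\in\mathcal F(\bar h),\ H\in\mathcal F(h)\}.$$

A *labeling* of $\mathbf x=(x_1,\dots,x_k)$ is a vector $y=(y_1,\dots,y_k)$ containing one class from each group, in any order. Let $\mathcal Y$ be the set of labelings. With $q_i(x)=h_i^o(x)/P(Y\in G_{\gamma(i)})$, the score and the likelihood of a labeling are

$$h[y]=\sum_{l=1}^kh_{y_l}(x_l),\qquad L[y]=\prod_{l=1}^kq_{y_l}(x_l).$$

A labeling $y'$ is a *neighbour* of $y$ if the positions at which they differ can be listed as $l_1,\dots,l_r$, $r\ge1$, with $\gamma(y'_{l_j})=\gamma(y_{l_{j+1}})$ for all $j$, where $l_{r+1}=l_1$. Thus the groups move around one cycle. When $r=1$, a single label changes within its group.

**Definition.** *A pair of neighbours $(y,y')$ is a violation at $\mathbf x$ for $(\bar h,h)$ if*

$$L[y]>L[y'],\qquad h[y]\ge h[y'],\qquad \bar h[y]\le\bar h[y'].$$

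*The violation is active if, for some $s\in[0,1]$, both $y$ and $y'$ maximize $(1-s)h[\cdot]+s\bar h[\cdot]$ over $\mathcal Y$. We write $\bar h\preceq h$ if there is no violation at almost every $\mathbf x$.*

The relation is transitive, and it is reflexive on tie-free rate functions. It is therefore a partial order on their equivalence classes.

To measure its failure, draw $(X_a,Y_a)$, $a=1,\dots,k$, independently from the distribution of $(X,Y)$ given $Y\in G_a$. Write $\mathbf Y=(Y_1,\dots,Y_k)$ and, evaluating everything at $(X_1,\dots,X_k)$, set

$$\rho(\bar h,h)=P\big((\mathbf Y,y')\text{ is a violation for some }y'\big),$$

$$D(\bar h,h)=E\max\Big\{1-\frac{L[y']}{L[\mathbf Y]}:\ (\mathbf Y,y')\text{ is an active violation}\Big\},$$

where $\max\emptyset=0$. The *defect* $D$ discounts violations about which the oracle is nearly indifferent. Note that $\bar h\preceq h$ if and only if $\rho(\bar h,h)=0$.

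**Theorem 1.** *For every distribution, every partition of the classes, and all rate functions $h$ and $\bar h$,*

$$|\Lambda(\bar h,h)|\ \le\ D(\bar h,h)\ \le\ \rho(\bar h,h).$$

*In particular, $\Lambda(\bar h,h)$ is empty when $\bar h\preceq h$.*

Remark 1: For $k=1$, a violation is a pair $i,j$ with $h_i^o(x)>h_j^o(x)$, $h_i(x)\ge h_j(x)$ and $\bar h_i(x)\le\bar h_j(x)$. This is exactly what Chang's first relation forbids. Theorem 1 gives $\mathrm{Err}(\bar H)\le\mathrm{Err}(H)+D$, which contains Chang's Theorem 1.

Remark 2: For $k=m=2$, take $h=(r,0)$ and $\bar h=(\bar r,0)$, and let $r^o=f(\cdot|1)/f(\cdot|2)$ be finite. A violation means $r^o(x_1)>r^o(x_2)$, $r(x_1)\ge r(x_2)$ and $\bar r(x_1)\le\bar r(x_2)$, which is what Chang's second relation forbids. Suppose $H$ has the same false alarm rate as $\bar H$ and a higher detection rate. Removing a small part of $\{H=1\}$ on which $r$ is lowest gives a member of $\mathcal F(h)$ that is strictly better than $\bar H$ in both coordinates, so $\Lambda\neq\emptyset$. Hence Theorem 1 also contains Chang's Theorem 3.

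Remark 3: If in addition $r=r^o$ and $\bar h$ is tie-free, the first inequality is an equality. This is the known formula, cited in the Introduction, for the area between an ROC curve and the optimal curve.

The theorem also gives a guarantee at every operating point.

**Corollary 1.** *Let $\bar h$ be tie-free. Then $|R(h)\setminus R(\bar h)|\le D(\bar h,h)$. Moreover, for every $H\in\mathcal F(h)$ and every $\delta>\rho(\bar h,h)^{1/k}$ there is $\bar H\in\mathcal F(\bar h)$ such that*

$$T_a(\bar H)\ge T_a(H)-\delta\quad\text{for all }a,\qquad\text{and hence}\quad\mathrm{Err}(\bar H)\le\mathrm{Err}(H)+\delta.$$

*In particular, $\bar h\preceq h$ implies $R(h)\subset R(\bar h)$.*

**Example 1 (sharpness).** Let $k=m$ and $0<\delta<1$. Let class $i$ be uniform on $[i,i+1)$, and put $U_i=[i,i+\delta)$. Let $h_i$ be the indicator of $[i,i+1)$. For $x\in[i,i+1)$, set $\bar h_i(x)=0$, set $\bar h_{i+1}(x)=1$ if $x\in U_i$ (indices modulo $m$), and set all other values to $-m$. Adding $\theta ix$ to $h_i$ and $\bar h_i$, with $\theta>0$ small, makes both tie-free.

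A false labeling scores at least as high as the true one under $\bar h$ only if it is the full cyclic shift and $X_i\in U_i$ for all $i$. In that case it scores strictly higher. Thus $\rho=\delta^m$.

Offsets add the same amount to every labeling, so no $\bar H\in\mathcal F(\bar h)$ is correct at a point of every $U_i$. Hence $T_i(\bar H)\le1-\delta$ for some $i$, whereas $\mathcal F(h)$ contains a perfect classifier. By Lemma 3 in the Appendix, $(1-\delta,1)^m\subset\Lambda$, and therefore

$$|\Lambda|=D=\rho=\delta^m.$$

So for every $m$, the constant in Theorem 1 and the threshold $\rho^{1/k}$ for the rates $T_a$ in Corollary 1 are best possible. Every violation here involves all $m$ classes, so the longest cycles cannot be dropped from the definition.

## 3. NECESSITY OF THE PARTIAL ORDER RELATION

In a single population, losses in one part of $\mathcal X$ may be offset by gains in another. A converse must therefore concern comparisons that survive a change of population.

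A *selection* retains each observation with a measurable probability $w(X)$, where $Ew(X)>0$, and $T$ is then computed among the retained observations. A *shortlist* is a measurable choice of a nonempty set of classes $S(x)$ for each $x$. Under a shortlist, both families maximize over $S(x)$ only. We say that $H$ *beats* $\bar H$ if $T(H)\ge T(\bar H)$ and $T(H)\ne T(\bar H)$. For $k=1$ this means $\mathrm{Err}(H)<\mathrm{Err}(\bar H)$.

**Theorem 2.** *Let all the densities be positive on $\mathcal X$, and let $h$ and $\bar h$ be tie-free.*

*(a) The relation $\bar h\preceq h$ holds if and only if, under every selection and every shortlist, no member of $\mathcal F(h)$ beats a member of $\mathcal F(\bar h)$.*

*(b) Without shortlists, the same comparison holds under every selection if and only if the following is true. For every nonempty set of $r$ groups and almost every $(x_1,\dots,x_r)$, among the labelings that use one class from each of these groups, the maximizer of $\bar h[\cdot]$ has likelihood at least that of the maximizer of $h[\cdot]$.*

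**Example 2 (pairwise comparisons do not suffice).** Let $k=m=3$, and let class $i$ be $N(e_i,I_3)$, where $e_i$ is the $i$th unit vector. Writing $x^{(i)}$ for the coordinates of $x$, take $h_i(x)=i^2x^{(i)}$ and $\bar h_i(x)=ix^{(i)}$. Then

$$\bar h_i-\bar h_j=\frac{1}{i+j}(h_i-h_j)+\frac{ij}{i+j}\log\frac{f(\cdot|i)}{f(\cdot|j)}.$$

Chang's second relation thus holds for each pair of classes. Under every selection, all three pairwise ROC curves of $\bar h$ are at least as high as those of $h$.

Now consider the points $(0,8,-100)$, $(-100,0,-3)$ and $(-6,-100,0)$. The unique maximizer of $h[\cdot]$ is $(1,2,3)$. The unique maximizer of $\bar h[\cdot]$ is $(2,3,1)$, whose likelihood is smaller by a factor $e$. The maximizers and their likelihood ordering persist at nearby points. By Theorem 2(b), under some selection a member of $\mathcal F(h)$ beats a member of $\mathcal F(\bar h)$.

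## 4. APPLICATIONS TO DIFFERENT TRAINING SCENARIOS

### 4.1. Outliers in the training set

Suppose that training yields the contaminated rate functions

$$h_i^\epsilon(x)=\log\big[p(i)\{(1-\epsilon)f(x|i)+\epsilon\hat f(x|i)\}\big],$$

where the outlier densities $\hat f(\cdot|i)$ satisfy $f+\hat f>0$ and are otherwise arbitrary. Chang (2020) showed that the error rate is monotone in $\epsilon$. That paper also observed that the ROC curve need not be monotone, and proved two-class monotonicity under restrictions on $\hat f$. Theorem 1 shows that without these restrictions the failure is of second order.

**Proposition 1.** *Let $0<\tilde\epsilon<\epsilon<1$, $\tau=\epsilon/(1-\epsilon)$ and $\tilde\tau=\tilde\epsilon/(1-\tilde\epsilon)$. Then*

$$|\Lambda(h^{\tilde\epsilon},h^\epsilon)|\le\binom k2\,\tau\tilde\tau\,(1+\tau)^{k-2}.$$

*For $k=m=2$ and $\tau<1/8$, the supremum of the left side over all $f$ and $\hat f$ lies between $(1-8\tau)\tau\tilde\tau$ and $\tau\tilde\tau$.*

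For $k=1$ the bound is zero, which recovers monotonicity of the error rate. For two classes, reducing the outlier weight from 5% to 1% loses an area of less than $0.00054$, whatever the outliers are.

### 4.2. Perturbing toward the Bayes rule

Let the densities be positive and put $u_i=\log h_i^o$. The definition shows at once that $\alpha h+\beta u\preceq h$ for $\alpha\ge0$ and $\beta>0$. Thus geometric mixing with the true densities never loses ROC volume.

For two classes, any test function that is strictly increasing in both $r$ and $r^o$ also satisfies the relation. With three or more classes this freedom disappears under a rank condition. Let $J_g(x)$ denote the Jacobian matrix of $(g_i-g_m)_{i<m}$.

**Proposition 2.** *Let $k=m\ge3$. Let $u,h,\bar h$ be real analytic on $\mathcal X=\mathbf R^d$, with $h$ and $\bar h$ tie-free. Suppose that at some point the rows of $J_h$ and $J_u$ together span at least three dimensions, and $c_1J_h+c_2J_u$ has rank at least two for all $(c_1,c_2)\ne(0,0)$. Then $\bar h\preceq h$ if and only if*

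$$\bar h_i(x)=\alpha h_i(x)+\beta u_i(x)+t_i+\phi(x)$$

*for a function $\phi$, constants $t_i$, and constants $\alpha,\beta\ge0$ that are not both zero.*

Most pairs of smooth multi-class rules are therefore incomparable, and for such pairs it is the quantitative form of Theorem 1 that applies.

## 5. DISCUSSION

The proof of $|\Lambda|\le D$ uses only that the $q_i$ are nonnegative and integrable with respect to a $\sigma$-finite measure. It therefore covers discrete data. It also covers general losses, if $q_i(x)$ is replaced by $\sum_jv(i,j)h_j^o(x)$, where $v(i,j)\ge0$ is the reward for reporting $i$ when the class is $j$. In that case $T$ and $D$ are given by equation (1) below.

Several questions remain open. Can $D$ be replaced by a defect that counts only the failures of the weaker condition in Theorem 2(b)? Is the factor $\binom k2$ in Proposition 1 sharp for $k\ge3$? Finally, like the results of Chang (2020), ours concern fixed rate functions and involve the oracle. Bounds on the expected defect for particular learning algorithms would turn Theorem 1 into finite-sample comparisons.

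## APPENDIX

We work on a $\sigma$-finite measure space $(\mathcal X,\nu)$ with integrable functions $q_i\ge0$, not necessarily normalized. Let $W(\mathbf x,y)$ be the set of neighbours $y'$ that meet all the requirements of an active violation except possibly $L[y]>L[y']$. This set does not depend on $q$. Writing $q_H(x)=q_{H(x)}(x)$, put

$$T_a(H)=\int_{\{H\in G_a\}}q_H\,d\nu,\qquad D=\frac1{k!}\int\sum_{y\in\mathcal Y}\ \max_{y'\in W(\mathbf x,y)}(L[y]-L[y'])_+\,d\nu^k.\tag{1}$$

These agree with Section 2. Indeed, the sample there has density $L[y]$ on the labelings with $y_a\in G_a$ for all $a$, and permuting the positions accounts for the factor $k!$.

If $0<z<z'$ and $z'\in R(h)$, then $z$ is interior to $R(h)$. Within the open orthant, each line parallel to $(1,\dots,1)$ therefore meets the boundary of $R(h)$ at most once, so this boundary is null.

Lemma 1 is the classical link between cycles and potentials (see Rochet, 1987), and Lemma 2 applies it to likelihood ratios.

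**Lemma 1.** *(a) Let a finite directed graph have real edge weights $c_{ab}$. If every cycle has nonnegative weight, there is $t$ with $t_b-t_a\le c_{ab}$ on all edges. If every cycle has positive weight, the inequalities can be made strict with $t$ rational.*

*(b) A labeling $y$ is the unique maximizer of $h[\cdot]$ if and only if, for some rational $t$, each $y_l$ is the unique maximizer over $i$ of $h_i(x_l)+t_{\gamma(i)}$.*

*Proof.* For (a), let $t_b$ be the least weight of a walk ending at $b$, with the empty walk allowed. For strictness, first subtract a small constant from all weights, and then perturb $t$ to a rational vector.

For (b), sufficiency follows by summing over $l$, since the offsets contribute $\sum_at_a$ to every labeling. For necessity, order the positions so that $y_a\in G_a$. Then $y_a$ is the unique best class of $G_a$ at $x_a$. The weights $c_{ab}=h_{y_a}(x_a)-\max_{j\in G_b}h_j(x_a)$, $a\ne b$, have positive sum on every cycle, so (a) applies. ■

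**Lemma 2.** *Let $q>0$, and let a classifier $H$ beat a classifier $\bar H$. Then there are distinct $a_1,\dots,a_r$, $r\geq1$, and a set of $(x_1,\dots,x_r)$ of positive measure on which, with $a_{r+1}=a_1$,*

$$H(x_l)\in G_{a_l},\quad\bar H(x_l)\in G_{a_{l+1}}\quad(1\le l\le r),\qquad\prod_lq_H(x_l)>\prod_lq_{\bar H}(x_l).$$

*Consequently, if $\bar h\preceq h$, no member of $\mathcal F(h)$ beats a member of $\mathcal F(\bar h)$, with or without a shortlist.*

*Proof.* Let $B_{ab}=\{H\in G_a,\ \bar H\in G_b\}$. Draw an edge $a\to b$, loops included, whenever $\nu(B_{ab})>0$. Give it the weight

$$c_{ab}=\operatorname*{ess\,inf}_{B_{ab}}\log(q_{\bar H}/q_H)\in[-\infty,\infty).$$

A cycle of negative weight yields the required set. Suppose there is no such cycle.

Every edge inside a strongly connected component lies on a cycle, so its weight is finite. Applying Lemma 1(a) in each component and setting $\lambda_a=e^{-t_a}$, we get $\lambda_aq_H\le\lambda_bq_{\bar H}$ almost everywhere on $B_{ab}$ whenever $a$ and $b$ lie in the same component. For a component $C$ with no outgoing edge,

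$$0\le\sum_{a\in C}\lambda_a\{T_a(H)-T_a(\bar H)\}\le-\sum_{a\notin C,\ b\in C}\lambda_b\int_{B_{ab}}q_{\bar H}\,d\nu.$$

Hence $C$ has no incoming edge, and $T_a(H)=T_a(\bar H)$ for $a\in C$. Every component leads to one with no outgoing edge, so all components are of this kind. Then $T(H)=T(\bar H)$, a contradiction.

For the last assertion, let $H\in\mathcal F(h)$ and $\bar H\in\mathcal F(\bar h)$. Sum the inequalities defining each classifier around the cycle. The offsets cancel, leaving

$$\sum_lh_{H(x_l)}(x_l)\ge\sum_lh_{\bar H(x_l)}(x_l),\qquad\sum_l\bar h_{H(x_l)}(x_l)\le\sum_l\bar h_{\bar H(x_l)}(x_l).$$

For each remaining group, add an arbitrary point and give it the same label from that group in both labelings. This produces violations on a set of positive measure. ■

**Lemma 3.** *If $h$ is tie-free, $z>0$ and $z\notin R(h)$, then $T(H)<z$ for some $H\in\mathcal F(h)$.*

*Proof.* Since $h$ is tie-free, the rates are continuous functions $T(t)$ of the offset. The rate $T_a(t)$ is nonincreasing in $t_b$ for $b\ne a$, and it tends to zero as $\max_bt_b-t_a\to\infty$. Choose $0<z'<z$ with $z'\notin R(h)$. The set

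$$\mathcal S=\{t:\ t_1=0,\ T_a(t)\le z'_a\text{ for }a\ge2\}$$

is closed and nonempty. If some coordinate is unbounded above on $\mathcal S$, then $T_1(t)\le z_1'$ for some $t\in\mathcal S$, and we are done.

Otherwise $\sum_at_a$ attains its maximum on $\mathcal S$. At a maximizer, $T_a(t)=z'_a$ for all $a\ge2$, since otherwise $t_a$ could be increased. As $z'\notin R(h)$, it follows that $T_1(t)<z_1'$. ■

For tie-free $\bar h$, Lemma 3 shows that $\operatorname{int}R(h)\setminus R(\bar h)\subset\Lambda(\bar h,h)$. Together with Lemma 2, this gives

$$q>0,\quad\bar h\text{ tie-free},\quad\bar h\preceq h\qquad\Longrightarrow\qquad\operatorname{int}R(h)\subset R(\bar h).\tag{2}$$

The next lemma is a form of the identity between ROC volume and the probability of correct sorting (Scurfield, 1996; He & Frey, 2008; Wu & Chiang, 2013). We claim no novelty for it. We prove the form we need by coordinate compression, a standard device in combinatorics (e.g., Bollobás & Leader, 1991).

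**Lemma 4.** *If $h$ is tie-free, then $h[\cdot]$ has a unique maximizer $y^*(\mathbf x)$ for almost every $\mathbf x$, and $|R(h)|=\frac1{k!}\int L[y^*(\mathbf x)]\,d\nu^k$.*

*Proof.* Two distinct labelings differ at some position. Fixing the other points and applying Fubini's theorem shows that their scores differ almost everywhere.

Give $\mathcal X\times G_a$ the measure with density $q_i(x)$. Let $C_a(t)$ be the set of its points $(x,i)$ at which $i$ uniquely maximizes $h_j(x)+t_{\gamma(j)}$ over all classes $j$. This set has measure $T_a(t)$. It grows with $t_a$ and shrinks with the other offsets. For $0\le r\le k$, define

$$E_r=\bigcup_{t\in\mathbf Q^k}\ \prod_{a\le r}[0,T_a(t))\times\prod_{a>r}C_a(t).$$

By Lemma 1(b), the measure of $E_0$ is the expression in the statement. By continuity of $T(t)$, we have $\operatorname{int}R(h)\subset E_k\subset R(h)$. It remains to show that $E_{r-1}$ and $E_r$ have equal measure.

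Fix all coordinates except the $r$th. Let $\mathcal T$ be the set of rational $t$ with $t_r=0$ for which the fixed coordinates lie in their respective factors. The two sections are $\bigcup_{t\in\mathcal T}C_r(t)$ and $\bigcup_{t\in\mathcal T}[0,T_r(t))$.

For the coordinatewise minimum $t\wedge t'$, we have $C_a(t\wedge t')\supset C_a(t)$ whenever $t_a\le t'_a$. Hence $\mathcal T$ is closed under $\wedge$, and $C_r(t\wedge t')\supset C_r(t)\cup C_r(t')$ for $t,t'\in\mathcal T$. The first section is thus a countable directed union, and both sections have measure $\sup_{t\in\mathcal T}T_r(t)$, or zero if $\mathcal T$ is empty. Fubini's theorem completes the proof. ■

*Proof of Theorem 1.* The inequality $D\le\rho$ is immediate. For the other, we move from $h$ to $\bar h$ along a generic segment, as is done with flips between regular triangulations (De Loera, Rambau, & Santos, 2010). The key point is that consecutive ROC regions along the segment are nested in one direction or the other. The volume lost at each step is then a difference of volumes, which Lemma 4 computes.

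In Steps 1–4, $\mathcal X$ is finite, $\nu$ is counting measure and $q>0$.

*Step 1: general position.* Put $u=\log q$. A tuple $\mathbf x$ and two labelings define a linear form $\ell(g)=g[y]-g[y']$ on the finite-dimensional space of rate functions, with $\ell(u)=\log(L[y]/L[y'])$. Points may repeat, so this form can be identically zero, in which case $L[y]=L[y']$. Let $\mathcal L$ be the finite set of nonzero forms that arise.

We choose rate functions $g,\bar g$ with the following properties, writing $g_s=(1-s)g+s\bar g$.

1. If $\ell\in\mathcal L$ and $\ell(u)>0$, then $\ell(h)\ge0$ implies $\ell(g)>0$, and $\ell(\bar h)\le0$ implies $\ell(\bar g)<0$.
2. Every active violation for $(\bar g,g)$ is an active violation for $(\bar h,h)$.
3. No form in $\mathcal L$ vanishes at $g$ or $\bar g$, and forms in $\mathcal L$ that vanish at the same $g_s$ are proportional.

For fixed $(\mathbf x,y,y')$, being an active violation is a closed condition on the pair of rate functions. So property 2 holds for all $(g,\bar g)$ near $(h,\bar h)$. For small $\eta>0$, properties 1 and 2 therefore hold in a neighbourhood of $(h+\eta u,\bar h-\eta u)$. Property 3 holds outside the zero sets of finitely many nonzero polynomials, namely $\ell(g)$, $\ell(\bar g)$, and $\ell(g)\ell'(\bar g)-\ell'(g)\ell(\bar g)$ for nonproportional $\ell,\ell'$. The choice is thus possible.

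Let $s_1<\dots<s_N$ be the times in $(0,1)$ at which some form in $\mathcal L$ vanishes at $g_s$. Put $s_0=0$ and $s_{N+1}=1$. For $0\le j\le N$, let $g^j=g_s$ for some $s\in(s_j,s_{j+1})$.

*Step 2: removing ties.* Replace $\mathcal X$ by $\mathcal X\times[0,1]^m$, with Lebesgue measure on the new coordinate $\xi$. The functions $q,h,\bar h$ and the original classifiers ignore $\xi$, so the rates of those classifiers are unchanged. Define

$$\tilde g_i^j(x,\xi)=g_i^j(x)+\theta\xi_i,\qquad R_j=R(\tilde g^j),$$

where $0<k\theta<|\ell(g^j)|$ for all $j$ and all $\ell\in\mathcal L$. Each $\tilde g^j$ is tie-free. Whenever two labelings define a nonzero form $\ell$, the difference of their $\tilde g^j$-scores has the sign of $\ell(g^j)$.

Any two maximizers of $g^j[\cdot]$ at $\mathbf x\in\mathcal X^k$ define the zero form, so they have a common likelihood $M_j(\mathbf x)$. Every maximizer of $\tilde g^j[\cdot]$ is among them. Lemma 4 gives

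$$|R_j|=\frac1{k!}\sum_{\mathbf x\in\mathcal X^k}M_j(\mathbf x).\tag{3}$$

The forms have the same signs at $g^0$ as at $g$, and at $g^N$ as at $\bar g$. So property 1 gives $\tilde g^0\preceq h$ and $\bar h\preceq\tilde g^N$.

Now let $T(\bar H)<z<T(H)$ with $\bar H\in\mathcal F(\bar h)$ and $H\in\mathcal F(h)$. Then $z\in R_0$ by (2). Also $z\notin R_N$, since otherwise a member of $\mathcal F(\tilde g^N)$ would beat $\bar H$, contrary to Lemma 2. Hence

$$\Lambda(\bar h,h)\subset R_0\setminus R_N\subset\bigcup_{j=1}^N(R_{j-1}\setminus R_j).\tag{4}$$

*Step 3: one crossing.* By property 3, all forms with $\ell(g^{j-1})>0>\ell(g^j)$ are positive multiples of a single form $\ell_j$. A violation for $(\tilde g^j,\tilde g^{j-1})$ therefore requires $\ell_j(u)>0$, while a violation for $(\tilde g^{j-1},\tilde g^j)$ requires $\ell_j(u)<0$.

Thus $\tilde g^j\preceq\tilde g^{j-1}$ or $\tilde g^{j-1}\preceq\tilde g^j$. By (2), one of $R_{j-1}$ and $R_j$ contains the other up to a null set. Using (3), we obtain

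$$|R_{j-1}\setminus R_j|=(|R_{j-1}|-|R_j|)_+\le\frac1{k!}\sum_{\mathbf x}\{M_{j-1}(\mathbf x)-M_j(\mathbf x)\}_+.\tag{5}$$

*Step 4: summing over the crossings.* Fix $\mathbf x$ and an index $j$ with $M_{j-1}(\mathbf x)>M_j(\mathbf x)$. Let $y$ maximize $g^{j-1}[\cdot]$ and let $y''$ maximize $g^j[\cdot]$. The set of maximizers is constant between crossings, so by continuity both labelings maximize $g_{s_j}[\cdot]$. Their form $\ell$ is nonzero, and $\ell(g_s)$ is positive for $s<s_j$ and negative for $s>s_j$.

Define a permutation $\pi$ of the positions by $\gamma(y''_l)=\gamma(y_{\pi(l)})$. Changing $y$ to $y''$ on a single cycle of $\pi$ gives either $y$ itself or a neighbour of $y$. The forms of these changes sum to $\ell$. Each is nonnegative at $g_{s_j}$, because $y$ is a maximizer there, so each vanishes at $g_{s_j}$.

Different cycles involve disjoint groups of classes, so their forms cannot be nonzero and proportional. By property 3, exactly one of them is nonzero. Hence there is a neighbour $y'$ for which $(y,y')$ has the form $\ell$. This pair is an active violation for $(\bar g,g)$, and so for $(\bar h,h)$ by property 2. It satisfies

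$$L[y]-L[y']=M_{j-1}(\mathbf x)-M_j(\mathbf x).$$

The labeling $y$ is not a maximizer for any $s>s_j$, so different indices $j$ give different labelings $y$. Therefore

$$\sum_j\{M_{j-1}(\mathbf x)-M_j(\mathbf x)\}_+\le\sum_{y\in\mathcal Y}\ \max_{y'\in W(\mathbf x,y)}(L[y]-L[y'])_+.$$

With (1), (4) and (5), this proves $|\Lambda|\le D$ in the finite case.

*Step 5: general distributions.* Discard the set where $\sum_iq_i=0$. By a change of dominating measure, which leaves (1) unchanged, we may assume that $\nu$ is a probability measure and that $q$ is bounded.

The set $\Lambda$ is a union of open boxes $\{z:T(\bar H)<z<T(H)\}$, and hence of countably many of them. It suffices to bound by $D$ the volume $V$ of a finite union of these boxes. Fix the finitely many classifiers involved. Then $V$ is a continuous function of their rates. If $q$ is replaced by $q+\eta$, these rates and the value of $D$ in (1) converge as $\eta\downarrow0$. We may therefore also assume $q>0$.

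Draw $Z_1,\dots,Z_n$ independently from $\nu$. Consider the finite space $\{1,\dots,n\}$ with weights $q_i(Z_l)/n$ and rate functions $h(Z_l)$ and $\bar h(Z_l)$. The fixed classifiers restrict to members of the corresponding families. Let $V_n$ be the volume of the union of their boxes in this finite problem, and let $D_n$ be its defect. Steps 1–4 give $V_n\le D_n$.

By the strong law of large numbers, $V_n\to V$ almost surely. Also, $D_n$ is the average of a bounded function over the $n^k$ tuples of sample points, and each tuple of distinct indices has expectation $D$. Thus $ED_n\to D$, and Fatou's lemma gives $V\le D$. ■

*Proof of Corollary 1.* The first assertion follows from Theorem 1, since $\operatorname{int}R(h)\setminus R(\bar h)\subset\Lambda$ and the boundary of $R(h)$ is null.

For the second, choose $\rho^{1/k}<\delta'<\delta$ and let $B=\{a:T_a(H)>\delta'\}$. If $B$ is empty, any $\bar H$ will do. Otherwise $\delta'<1$. Delete the groups outside $B$, leaving $r\le k$ groups. A violation in the reduced problem extends, with the true labels in the other positions, to one in the original problem. So $\rho$ does not increase. Reassigning the points that $H$ sent to deleted classes gives a member of the reduced family of $h$ whose rates are no smaller.

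Let $z=(T_a(H)-\delta')_{a\in B}$. If $z$ were outside the reduced ROC region of $\bar h$, Lemma 3 would place a cube of side $\delta'$ in the reduced loss region. Its volume would be $(\delta')^r\ge(\delta')^k>\rho$, contradicting Theorem 1. Hence some member of the reduced family of $\bar h$ has rates exceeding $T_a(H)-\delta$ for all $a\in B$.

By dominated convergence, this remains true when the deleted groups are restored with sufficiently negative offsets. For $a\notin B$ the required inequality is trivial. Letting $\delta\downarrow0$ when $\rho=0$ gives the last assertion. ■

*Proof of Theorem 2.* A selection replaces $d\nu$ by $w\,d\nu$. It also rescales each $T_a$ by a positive constant that does not depend on the classifier, and we ignore these constants.

That the stated conditions imply the comparisons follows from Lemma 2 applied to $w\,d\nu$. For (b), note that the labels given by $H$ to the $r$ points in that lemma maximize $h[\cdot]$ among labelings by those $r$ groups, because the offsets cancel. The labels given by $\bar H$ likewise maximize $\bar h[\cdot]$. Both maximizers are unique almost everywhere.

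For the converses, let $\Phi=(h,\bar h,\log q)$. Since $h$ and $\bar h$ are tie-free, almost every tuple of points has three properties: distinct labelings have distinct scores under both $h$ and $\bar h$; the values $\Phi(x_l)$ are distinct; and these values lie in the support of the distribution of $\Phi(X)$. We use only such tuples.

If $\bar h\preceq h$ fails, take the cycle of a violation. This gives points $x_1,\dots,x_r$ and labels with $\gamma(y'_l)=\gamma(y_{l+1})$ cyclically, such that

$$\prod_lq_{y_l}(x_l)>\prod_lq_{y'_l}(x_l),\tag{6}$$

while $h$ strictly prefers $y$ and $\bar h$ strictly prefers $y'$. Give $x_l$ the shortlist $\{y_l,y'_l\}$. Apply Lemma 1(a) to the cycle with weights $h_{y_l}(x_l)-h_{y'_l}(x_l)$. This gives offsets under which $h$ strictly selects $y_l$ at each $x_l$. The reversed cycle gives offsets under which $\bar h$ strictly selects $y'_l$.

If instead the condition in (b) fails, split the change between the two maximizers into cycles. At least one cycle satisfies (6). On its points and groups, $y$ and $y'$ are still the unique maximizers for $h$ and $\bar h$. Lemma 1(b), with very negative offsets for the other groups, gives the same strict selections without a shortlist.

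In either case, (6) allows us to choose $w_l>0$ such that

$$w_l\,q_{y_l}(x_l)>w_{l-1}\,q_{y'_{l-1}}(x_{l-1})\quad\text{for all }l,\text{ cyclically}.$$

Indeed, each ratio of the two sides can be made equal to the $r$th root of the ratio in (6). Choose disjoint sets $U_l$ of finite positive measure on which $\Phi$ is so close to $\Phi(x_l)$ that these inequalities and the strict selections persist. Let $w$ be proportional to $w_l/\nu(U_l)$ on $U_l$ and zero elsewhere. In case (a), use the shortlist $\{y_l,y'_l\}$ throughout $U_l$.

The resulting classifiers satisfy $T_a(H)>T_a(\bar H)$ for every group on the cycle, and both rates are zero for the other groups. Thus $H$ beats $\bar H$. ■

*Proof of Proposition 1.* Define $\hat q$ from $\hat f$ as $q$ is defined from $f$, and expand

$$\prod_l\{q_{y_l}(x_l)+\sigma\hat q_{y_l}(x_l)\}=\sum_{j=0}^k\sigma^jL_j[y].$$

Here $L_0=L$ and $L_j\ge0$. Summing $L_j[y]$ over the labelings with $y_a\in G_a$ for all $a$, and integrating over $\mathbf x$, gives $\binom kj$.

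The rate functions $h^\epsilon$ and $h^{\tilde\epsilon}$ rank labelings by this polynomial at $\sigma=\tau$ and $\sigma=\tilde\tau$, respectively. For a violation $(y,y')$, put $\Delta_j=L_j[y]-L_j[y']$ and $Q(\sigma)=\sum_j\Delta_j\sigma^j$. Then $Q(\tau)\ge0\ge Q(\tilde\tau)$, so

$$0\ge\tau Q(\tilde\tau)-\tilde\tau Q(\tau)=(\tau-\tilde\tau)\Delta_0-\tau\tilde\tau\sum_{j\ge2}(\tau^{j-1}-\tilde\tau^{j-1})\Delta_j.$$

Hence $L[y]-L[y']\le\tau\tilde\tau\sum_{j\ge2}(j-1)\tau^{j-2}L_j[y]$. Integrating, and using $(j-1)\binom kj\le\binom k2\binom{k-2}{j-2}$, we get $D\le\binom k2\tau\tilde\tau(1+\tau)^{k-2}$. Theorem 1 gives the upper bound.

For the lower bound, take $0<\sigma_1<\tilde\tau<\sigma_2<\tau$. On three unit intervals, let the densities have the constant values

$$f(\cdot|1)=(1-b,\ b,\ 0),\qquad f(\cdot|2)=(\tfrac12-b,\ \tfrac12,\ b),$$

$$\hat f(\cdot|1)=(0,\ 1-\kappa,\ \kappa),\qquad\hat f(\cdot|2)=(0,\ 0,\ 1),$$

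where $b^2=(1-\kappa)\sigma_1\sigma_2$ and $b>0$. By the intermediate value theorem, we can choose $\kappa\in(0,8\tau)$ with $\kappa/2=b(2-\kappa)+(1-\kappa)(\sigma_1+\sigma_2)$.

For contamination odds $0<\sigma\le\tau<1/8$, the contaminated likelihood ratio is at least 2 on the first interval and less than 1 on the others. The second interval ranks above the third exactly when

$$\{b+(1-\kappa)\sigma\}(b+\sigma)-\kappa\sigma/2=(1-\kappa)(\sigma-\sigma_1)(\sigma-\sigma_2)$$

is positive. This quantity is positive at $\tau$ and negative at $\tilde\tau$.

In the coordinates $(T_1,T_2)$, both curves run from $(1-b,\frac12+b)$ to $(1,0)$ along two line segments. The curve of $h^\epsilon$ passes through $(1,b)$, and that of $h^{\tilde\epsilon}$ passes through $(1-b,\frac12)$. The open parallelogram between them lies in $\Lambda$ and has area $b^2\ge(1-8\tau)\sigma_1\sigma_2$. Now let $\sigma_1\uparrow\tilde\tau$ and $\sigma_2\uparrow\tau$. ■

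*Proof of Proposition 2.* The terms $t_i$ and $\phi$ add the same amount to every labeling. Sufficiency is then immediate if $\beta>0$. If $\beta=0$, it follows because $h$ is tie-free.

For necessity, note that the rank conditions persist on an open ball $U$. For a rate function $g$, put

$$F_g(\mathbf x)=\sum_{i=1}^m\{g_i(x_i)-g_{i+1}(x_i)\},$$

with indices modulo $m$. This function vanishes at $(x,\dots,x)$, and its differential there is an injective linear function of $J_g(x)$. For $x\in U$, the differentials $dF_h$ and $dF_u$ are therefore linearly independent.

No direction has $dF_h>0$, $dF_u>0$ and $dF_{\bar h}<0$, since such a direction would produce an open set of violations. It follows that $dF_{\bar h}$ is a nonnegative combination of $dF_h$ and $dF_u$. Thus $J_{\bar h}=\alpha(x)J_h+\beta(x)J_u$ on $U$, with $\alpha,\beta\ge0$, and the coefficients are smooth by linear independence. Taking exterior derivatives of the rows gives

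$$d\alpha\wedge d(h_i-h_m)+d\beta\wedge d(u_i-u_m)=0\qquad(i<m).$$

If $d\alpha$ and $d\beta$ were independent at a point, wedging with each of them would show that all rows of $J_h$ and $J_u$ lie in their two-dimensional span. If $(d\alpha,d\beta)=(c_1\omega,c_2\omega)\ne(0,0)$, all rows of $c_1J_h+c_2J_u$ would be multiples of $\omega$. The rank conditions exclude both cases.

Hence $\alpha$ and $\beta$ are constant on $U$, and by analyticity $J_{\bar h-\alpha h-\beta u}=0$ on $\mathbf R^d$. This gives the stated form. The two constants are not both zero because $\bar h$ is tie-free. ■
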